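# Sequential normal cone formulae for convex sublevel sets: exact conditions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a lower semicontinuous convex function on a Banach space $X$, let $\lambda\in\mathbb R$ and $S=[\Phi\le\lambda]$. For reflexive $X$, Cabot and Thibault proved that

$$(\star)\qquad N_S(\bar x)=\limsup_{x\to\bar x}\mathbb R_+\,\partial\Phi(x)\quad\text{if}\quad\Phi(\bar x)=\lambda .$$

We compute the right-hand side in every Banach space, both for norm limits and for weak-star limits of bounded nets, in terms of the normal cone to $[\Phi^{**}\le\lambda]$. For each of the two modes of convergence, we then characterize the nonempty closed convex sets $S$ such that $(\star)$ holds for all functions $\Phi$ defining $S$. For bounded nets, the answer is an intersection property that we call coreflexivity. Convex bodies and subspaces with reflexive quotient have this property. Bounded nets can be replaced by sequences when $X$ is weakly compactly generated. When $X$ is separable, every nonempty closed convex set that is not coreflexive is the set of minimizers of a $\mathcal C^\infty$ convex function for which both upper limits reduce to $\{0\}$ at all points of $S$. In contrast, for real-analytic convex functions, $(\star)$ holds in every Banach space once the weak-star closure of its right-hand side is taken.

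*2020 Mathematics Subject Classification.* Primary 49J52, 52A41; Secondary 46B10, 90C25.

*Key words and phrases.* Normal cone, sublevel set, subdifferential, biconjugate, nonreflexive Banach space, coreflexive set.

## 1. Introduction

The normals to a convex constraint set are usually computed from the subgradients of a function that defines it. Let $\Phi$ be a continuous convex function on a Banach space $X$, let $S=[\Phi\le\lambda]$, and suppose that $\Phi(\bar x)=\lambda$. Under the Slater condition $[\Phi<\lambda]\ne\emptyset$, one has the classical equality

$$N_S(\bar x)=\mathbb R_+\,\partial\Phi(\bar x);\tag{1.1}$$

see [12, 13]. Cabot and Thibault [4, Theorem 3.1] showed that continuity and the Slater condition can both be dropped if subgradients at nearby points are allowed. For a lower semicontinuous convex function $\Phi:X\to\mathbb R\cup\{+\infty\}$ on a *reflexive* space, they obtained $(\star)$ with limits in norm.

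In a general Banach space, [4, Theorem 4.1] represents a normal as the weak-star limit of a net $x_i^*\in\mu_i\partial\Phi(x_i)$. This net may be unbounded, and the side conditions $\mu_i(\Phi(x_i)-\lambda)\to0$ and $\langle x_i^*,x_i-\bar x\rangle\to0$ are imposed. Hantoute and Svensson [10] extended such descriptions to locally convex spaces and to arbitrary families of constraints. Caro, Correa and Hantoute [5] gave further formulae for convex and quasi-convex suprema. In a nonreflexive Banach space, these general formulae again involve weak-star closures or nets with no bound. The case $\Phi(\bar x)<\lambda$ is settled in every Banach space by [4, Lemma 2.6 and Theorem 4.1], and we leave it aside.

Our purpose is to replace reflexivity by conditions that are necessary and sufficient. Consider limits of elements $x_i^*\in\mathbb R_+\partial\Phi(x_i)$ with $\|x_i-\bar x\|\to0$, with no side condition. We write

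- $L_\Phi(\bar x)$ for the set of norm limits, which is the right-hand side of $(\star)$;
- $L^s_\Phi(\bar x)$ for the set of weak-star limits of sequences;
- $L^b_\Phi(\bar x)$ for the set of weak-star limits of bounded nets.

Thus $L_\Phi(\bar x)\subset L^s_\Phi(\bar x)\subset L^b_\Phi(\bar x)$. Put $\widehat S=[\Phi^{**}\le\lambda]\subset X^{**}$. We first prove that, in every Banach space,

$$L_\Phi(\bar x)=N_{\widehat S}(\bar x)\cap X^*,\qquad L^b_\Phi(\bar x)=\{\xi|_X:\ \xi\in N_{\widehat S}(\bar x)\}.\tag{1.2}$$

Moreover, $L^s_\Phi(\bar x)=L^b_\Phi(\bar x)$ if $X$ is weakly compactly generated (WCG), for instance separable or reflexive. For reflexive $X$ we have $\widehat S=S$, and (1.2) gives back $(\star)$. In general, $(\star)$ holds at all points of level $\lambda$ exactly when $S$ is weak-star dense in $\widehat S$.

The main result, Theorem 4.3, involves no assumption on the function. We call a nonempty closed convex set $S$ *coreflexive* if, for each bounded sequence $(y_n)$ in $X$, there is $t>0$ such that

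$$\bigcap_n\operatorname{cl}\big(S+t\operatorname{co}\{y_k:k\ge n\}\big)\ne\emptyset.\tag{1.3}$$

We show that $N_S(\bar x)=L^b_\Phi(\bar x)$ for every lower semicontinuous convex $\Phi$ defining $S$ and every $\bar x$ of level $\lambda$ if and only if $S$ is coreflexive. The approximating nets then obey a bound that does not depend on $\Phi$. In a WCG space there is no intermediate case: if $S$ is not coreflexive, one Lipschitz defining function has $L^b_\Phi(\bar x)=\{0\}$ at all points of $S$. Theorem 4.6 gives the corresponding characterization for norm limits.

Several earlier ideas are used or paralleled here. The proof of (1.2) starts from the sets $\bigcup_{\mu>0}\partial_\varepsilon(\mu\Phi)(\bar x)$ of [10, Corollary 7] and, as in [10], reaches exact subgradients through the Brøndsted–Rockafellar theorem. The difference is that we take their polars in $X^{**}$. Decreasing sequences of convex sets in nonreflexive spaces are studied in [2, 6], and biconjugate relaxations of convex programs in [7]. Our counterexamples are related to a theorem of Ostrovskii [11]: the dual of any nonreflexive space contains a convex set whose weak-star closure is not reached by bounded nets.

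Section 2 collects the tools. Formulae (1.2) are proved in Section 3, and the characterizations of sets in Section 4. Section 5 applies (1.2) to real-analytic functions.

## 2. Notation and preliminary results

All spaces are real. The closed unit ball of a Banach space $E$ is $\mathbb B_E$, and $E$ is regarded as a subspace of $E^{**}$. For $C\subset E$, we denote by $\operatorname{cl}C$ its norm closure, by $\sigma_C$ its support function, and by $\widetilde C$ its weak-star closure in $E^{**}$. If $C$ is convex, then $\widetilde C\cap E=\operatorname{cl}C$, and the normal cone at $x\in C$ is

$$N_C(x)=\{f\in E^*:\ \langle f,y-x\rangle\le0\ \text{ for all }y\in C\}.$$

In particular, normal cones to subsets of $X^{**}$ lie in $X^{***}$. We put $\operatorname{gap}(C,D)=\inf\{\|c-d\|:c\in C,\ d\in D\}$. A space is WCG if it is the closed linear span of a weakly compact set.

Let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous (lsc) and convex. Its biconjugate $\Phi^{**}$ is defined on $X^{**}$ and extends $\Phi$. The Fenchel–Moreau theorem for the pair $(X^{**},X^*)$ gives

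$$\operatorname{epi}\Phi^{**}=\widetilde{\operatorname{epi}\Phi}.\tag{2.1}$$

We refer to [13] for standard convex analysis and to [9] for the classical theorems on weak topologies. Two further results are needed, the first from [3] and the second from [1].

**Theorem 2.1** (Brøndsted–Rockafellar). *Let $g$ be a proper lsc convex function on a Banach space, let $\alpha,\beta>0$ and $u^*\in\partial_{\alpha\beta}\,g(a)$. Then there are $x$ and $x^*\in\partial g(x)$ with $\|x-a\|\le\alpha$ and $\|x^*-u^*\|\le\beta$.*

**Theorem 2.2** (Borwein–Fitzpatrick). *Let $X$ be WCG and let $(D_n)$ be a decreasing sequence of bounded subsets of $X^*$. Each point of $\bigcap_n\operatorname{cl}_{w^*}D_n$ is the weak-star limit of a sequence $(x_n^*)$ with $x_n^*\in D_n$.*

The next two lemmas are standard. They supply all our norm bounds, so we include their proofs.

**Lemma 2.3.** *Let $C$ be a convex subset of a Banach space $E$. If $z\in\widetilde C$, $e\in E$ and $\|z-e\|<r$, then $z$ lies in the weak-star closure of $C\cap(e+r\mathbb B_E)$.*

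*Proof.* We may take $e=0$. The set $C$ meets the open ball of radius $r$. Otherwise a functional of norm one would be at least $r$ on $C$, hence at $z$. The Moreau–Rockafellar formula therefore applies and gives, for $f\in E^*$,

$$\sigma_{C\cap r\mathbb B_E}(f)=\inf_{g\in E^*}\big(\sigma_C(f-g)+r\|g\|\big)\ge\langle z,f\rangle .$$

We conclude by separation in $(E^{**},w^*)$. $\square$

**Lemma 2.4.** *Let $\Phi$ be a proper lsc convex function on $X$, let $\lambda\in\mathbb R$ and $z\in X^{**}$. Then $\Phi^{**}(z)\le\lambda$ if and only if $z$ is the weak-star limit of a bounded net $(u_i)$ in $X$ with $\limsup_i\Phi(u_i)\le\lambda$. If $x\in X$ and $\|z-x\|<r$, the net can be taken in $x+r\mathbb B_X$.*

*Proof.* Sufficiency follows from the weak-star lower semicontinuity of $\Phi^{**}$. If $\Phi^{**}(z)\le\lambda$, then by (2.1) the point $z$ lies in the weak-star closure of $[\Phi\le t]$ for each $t>\lambda$. By Lemma 2.3, it lies in that of $[\Phi\le t]\cap(x+r\mathbb B_X)$. This yields a net indexed by $t$ and by the weak-star neighborhoods of $z$. $\square$

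## 3. Bidual formulae for the limits of subgradients

Throughout this section, $X$ is a Banach space, $\Phi:X\to\mathbb R\cup\{+\infty\}$ is lsc and convex, $\lambda\in\mathbb R$, and $S=[\Phi\le\lambda]$ is nonempty. We set

$$\widehat S=[\Phi^{**}\le\lambda],\qquad \rho(x)=d(x,\widehat S)\quad(x\in X).$$

Note that $\widetilde S\subset\widehat S$ and $\widehat S\cap X=S$.

**Theorem 3.1.** *If $\Phi(\bar x)=\lambda$, then*

$$L_\Phi(\bar x)=N_{\widehat S}(\bar x)\cap X^*,\tag{3.1}$$

$$L^b_\Phi(\bar x)=\{\xi|_X:\ \xi\in N_{\widehat S}(\bar x)\}=\mathbb R_+\,\partial\rho(\bar x)\subset N_S(\bar x).\tag{3.2}$$

*If $0\le k<r$ and $x^*\in k\,\partial\rho(\bar x)$, the net $(x_i^*)$ converging to $x^*$ can be chosen in $r\mathbb B_{X^*}$. If $X$ is WCG, it can also be chosen to be a sequence, so that $L^s_\Phi(\bar x)=L^b_\Phi(\bar x)$.*

*Proof.* We may assume that $\bar x=0$ and $\lambda=0$. We begin with a version of [4, Lemma 3.2] for bounded nets.

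**Lemma 3.2.** *Let $x_i\to0$, $\mu_i\ge0$ and $x_i^*\in\mu_i\partial\Phi(x_i)$. If $(x_i^*)$ is bounded, then $\mu_i\Phi(x_i)\to0$.*

*Proof of Lemma 3.2.* We have $\mu_i\Phi(x_i)\le\langle x_i^*,x_i\rangle\to0$, which suffices if $\Phi\ge0$. Otherwise, take $a$ with $\Phi(a)=-2c<0$. By lower semicontinuity, $\liminf_i\Phi(x_i)\ge0$. Hence, eventually,

$$c\mu_i\le\mu_i\big(\Phi(x_i)-\Phi(a)\big)\le\langle x_i^*,x_i-a\rangle .$$

Thus $(\mu_i)$ is eventually bounded, and $\liminf_i\mu_i\Phi(x_i)\ge0$. $\square$

Take a net as in the lemma and write $x_i^*=\mu_iv_i^*$ with $v_i^*\in\partial\Phi(x_i)$. For $z\in\widehat S$,

$$\langle z,x_i^*\rangle\le\mu_i\Phi^*(v_i^*)=\langle x_i^*,x_i\rangle-\mu_i\Phi(x_i)\to0 .$$

So every weak-star cluster point $\xi$ of $(x_i^*)$ in $X^{***}$ belongs to $N_{\widehat S}(0)$, and such a point exists by boundedness. If $x_i^*\to x^*$ in norm, then $\xi=x^*$. If $x_i^*\to x^*$ weak-star in $X^*$, then $\xi|_X=x^*$. This proves the inclusion $\subset$ in (3.1) and in the first equality of (3.2).

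For the opposite inclusions, consider the convex set

$$A=\{u^*\in X^*:\ u^*\le\mu\Phi+1\text{ on }X\text{ for some }\mu>0\}.$$

Since $\Phi(0)=0$, we have $\Phi^*\ge0$. If $v^*\in\operatorname{dom}\Phi^*$ and $\beta>\Phi^*(v^*)$, then $v^*/\beta\in A$. Letting $\beta\to+\infty$ shows that $0\in\operatorname{cl}A$. Moreover, any $z\in X^{**}$ with $z\le1$ on $A$ satisfies $\langle z,v^*\rangle\le\Phi^*(v^*)$ for all $v^*$, so it belongs to $\widehat S$. The bipolar theorem for the pair $(X^{***},X^{**})$ now gives $N_{\widehat S}(0)\subset\widetilde A$. Since the left-hand side is a cone,

$$N_{\widehat S}(0)\subset\varepsilon^2\widetilde A\qquad\text{for all }\varepsilon>0.\tag{3.3}$$

Put $E_\varepsilon=\bigcup_{\|x\|\le\varepsilon}\mathbb R_+\partial\Phi(x)$. Each element of $\varepsilon^2A$ lies in $\partial_{\varepsilon^2}(\mu\Phi)(0)$ for some $\mu>0$. By Theorem 2.1,

$$\varepsilon^2A\subset E_\varepsilon+\varepsilon\mathbb B_{X^*}.\tag{3.4}$$

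Let $\xi\in N_{\widehat S}(0)$. If $\xi\in X^*$, then (3.3) gives $\xi\in\operatorname{cl}(\varepsilon^2A)$. Hence $d(\xi,E_\varepsilon)\le\varepsilon$ for all $\varepsilon>0$, and $\xi\in L_\Phi(0)$. This proves (3.1).

For general $\xi$, fix $\|\xi\|<r'<r$. Let $0<\varepsilon\le r-r'$ and let $V$ be a weak-star neighborhood of $\xi$ in $X^{***}$. By (3.3) and Lemma 2.3, there is $u^*\in V\cap\varepsilon^2A\cap r'\mathbb B_{X^*}$. By (3.4), there is $x^*_{\varepsilon,V}\in E_\varepsilon\cap r\mathbb B_{X^*}$ within distance $\varepsilon$ of $u^*$. The net $(x^*_{\varepsilon,V})$ converges to $\xi$ pointwise on $X^{**}$. Therefore $\xi|_X\in L^b_\Phi(0)$, with a net bounded by $r$. If $X$ is WCG, Theorem 2.2 applied to $D_n=E_{1/n}\cap r\mathbb B_{X^*}$ provides a sequence.

Finally, $d(\cdot,\widehat S)$ is convex and continuous on $X^{**}$, and its subdifferential at $0$ is $N_{\widehat S}(0)\cap\mathbb B_{X^{***}}$. The chain rule for the embedding $X\to X^{**}$ gives

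$$k\,\partial\rho(0)=\{\xi|_X:\ \xi\in N_{\widehat S}(0),\ \|\xi\|\le k\}\qquad(k\ge0).$$

This yields the second equality in (3.2) and the stated bound. The last inclusion in (3.2) holds because $S\subset\widehat S$. $\square$

We can now say which functions satisfy $(\star)$.

**Corollary 3.3.** *The following assertions are equivalent.*

(i) *$N_S(\bar x)=L_\Phi(\bar x)$ whenever $\Phi(\bar x)=\lambda$.*

(ii) *$\widehat S=\widetilde S$.*

(iii) *Each bounded sequence $(y_n)$ with $\limsup_n\Phi(y_n)\le\lambda$ satisfies $\operatorname{gap}(\operatorname{co}\{y_n:n\ge1\},S)=0$.*

*They hold if $X$ is reflexive, and they hold under the Slater condition.*

*Proof.* Assertion (ii) is clear for reflexive $X$. Suppose that $\Phi(a)<\lambda$ and let $z\in\widehat S$. For $0<s<1$ we have $\Phi^{**}((1-s)z+sa)<\lambda$, so $(1-s)z+sa\in\widetilde S$ by (2.1). Letting $s\downarrow0$ gives (ii) in this case too.

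(ii)$\Rightarrow$(i). Use (3.1) and the equality $N_{\widetilde S}(\bar x)\cap X^*=N_S(\bar x)$.

(i)$\Rightarrow$(ii). We may assume that the Slater condition fails, so that $\Phi=\lambda$ on $S$. Suppose that $z\in\widehat S\setminus\widetilde S$. There is $f\in X^*$ with $3\gamma:=\langle z,f\rangle-\sigma_S(f)>0$. Choose $a\in S$ with $\langle f,a\rangle\ge\sigma_S(f)-\gamma$, and then $\beta>0$ with $\beta\|z-a\|\le\gamma$. Theorem 2.1, applied to the indicator function of $S$, gives $\bar x\in S$ and $x^*\in N_S(\bar x)$ with $\|\bar x-a\|\le\gamma/\beta$ and $\|x^*-f\|\le\beta$. Then

$$\langle z-\bar x,x^*\rangle\ge3\gamma-\beta\|z-\bar x\|\ge\gamma .$$

By (3.1), $x^*\notin L_\Phi(\bar x)$, contrary to (i).

(ii)$\Rightarrow$(iii). A positive gap gives $f\in X^*$ with $\inf_n\langle f,y_n\rangle>\sigma_S(f)$. Any weak-star cluster point of $(y_n)$ then lies in $\widehat S\setminus\widetilde S$.

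(iii)$\Rightarrow$(ii). If $z\in\widehat S\setminus\widetilde S$, choose $f$ and $\alpha$ with $\sigma_S(f)<\alpha<\langle z,f\rangle$. Lemma 2.4 gives a bounded sequence with $\Phi(y_n)\le\lambda+1/n$ and $\langle f,y_n\rangle>\alpha$. This contradicts (iii). $\square$

**Corollary 3.4.** *Suppose that $X=Y^*$ for a Banach space $Y$ and that $\Phi$ is $\sigma(X,Y)$-lower semicontinuous. Then $N_S(\bar x)=L^b_\Phi(\bar x)$ whenever $\Phi(\bar x)=\lambda$.*

*Proof.* The restriction map $P:X^{**}\to X$, $Pz=z|_Y$, is weak-star continuous and is the identity on $X$. By Lemma 2.4, $P(\widehat S)\subset S$. Hence, for $x^*\in N_S(\bar x)$, the functional $x^*\circ P$ belongs to $N_{\widehat S}(\bar x)$ and extends $x^*$. Apply (3.2). $\square$

## 4. Extension of the normal cone formula to coreflexive sets

We now fix a nonempty closed convex subset $S$ of a Banach space $X$ and let the function vary. A *defining function* for $S$ is an lsc convex function $\Phi:X\to\mathbb R\cup\{+\infty\}$ with $[\Phi\le0]=S$. The notation of Section 3 is used with $\lambda=0$. To a bounded sequence $(y_n)$ in $X$ we associate the sets

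$$K_n=\operatorname{co}\{y_k:k\ge n\}.$$

**Definition 4.1.** The set $S$ is *coreflexive* if, for every bounded sequence $(y_n)$, there is $t>0$ such that $\bigcap_n\operatorname{cl}(S+tK_n)\ne\emptyset$.

This property is invariant under translations. Item (ii) below explains the name.

**Proposition 4.2.**

(i) *If $\operatorname{int}(S+W)\ne\emptyset$ for some weakly compact set $W$, then $S$ is coreflexive. This applies when $X$ is reflexive and when $\operatorname{int}S\ne\emptyset$.*

(ii) *A closed subspace $S$ is coreflexive if and only if $X/S$ is reflexive.*

(iii) *If $X^{**}=X+\mathbb R_+\widetilde S$, then $S$ is coreflexive. The converse holds when $X$ is separable.*

*Proof.* (i) Let $a\in\operatorname{int}(S+W)$. For some $t>0$, we can write $a-ty_n=s_n+w_n$ with $s_n\in S$ and $w_n\in W$ for all $n$. If $w$ is a weak cluster point of $(w_n)$, then $a-w$ is a weak cluster point of $(s_n+ty_n)$. It therefore lies in each closed convex set $\operatorname{cl}(S+tK_m)$.

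(ii) Let $q:X\to X/S$ be the quotient map. Then $\operatorname{cl}(S+tK_n)=q^{-1}(t\operatorname{cl}q(K_n))$, and bounded sequences in $X/S$ have bounded liftings. So $S$ is coreflexive exactly when, for each bounded sequence in $X/S$, the closed convex hulls of its tails have a common point. This is Šmulian's criterion for reflexivity.

(iii) We may assume that $0\in S$, so that $\mathbb R_+\widetilde S=\bigcup_{m\ge1}m\widetilde S$. Suppose that $X^{**}=X+\mathbb R_+\widetilde S$, and let $z$ be a weak-star cluster point of $(y_n)$. There are $x\in X$ and $m\ge1$ with $x\in z+m\widetilde S$. For every $n$, the point $x$ lies in the weak-star closure of $mS+K_n$. Hence $x/m\in\bigcap_n\operatorname{cl}(S+m^{-1}K_n)$.

Now let $X$ be separable and suppose that $-z\notin X+\mathbb R_+\widetilde S$. For each $m\ge1$, separation shows that the open sets

$$\{x\in X:\ \langle f,x\rangle>m\sigma_S(f)+\langle z,f\rangle\},\qquad f\in X^*,$$

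cover $X$. By the Lindelöf property, one countable set $F$ of functionals suffices for all $m$. Goldstine's theorem gives a bounded sequence with $\langle f,y_n\rangle\to\langle z,f\rangle$ for all $f\in F$. If $x\in\bigcap_n\operatorname{cl}(S+tK_n)$ and $m\ge1/t$, then $\langle f,x/t\rangle\le m\sigma_S(f)+\langle z,f\rangle$ for all $f\in F$. This is impossible, so $S$ is not coreflexive. $\square$

We come to the main result.

**Theorem 4.3.** *Let $S$ be a nonempty closed convex subset of a Banach space $X$. The equality*

$$N_S(\bar x)=L^b_\Phi(\bar x)\tag{4.1}$$

*holds for every defining function $\Phi$ and every $\bar x$ with $\Phi(\bar x)=0$ if and only if $S$ is coreflexive. More precisely:*

(a) *Suppose that $S$ is coreflexive. There is $\kappa>0$, independent of $\Phi$ and $\bar x$, such that each nonzero $x^*\in N_S(\bar x)$ is the weak-star limit of a net satisfying*

$$x_i^*\in\mathbb R_+\partial\Phi(x_i),\qquad\|x_i-\bar x\|\to0,\qquad\|x_i^*\|\le\kappa(1+\|\bar x\|)\|x^*\|.$$

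*If $X$ is WCG, the net can be taken to be a sequence. In any $X$, if also $N_{\widetilde S}(\bar x)\subset X^*$, then $N_S(\bar x)=L_\Phi(\bar x)$.*

(b) *Suppose that $S$ is not coreflexive, and let $W\subset X$ be nonempty and weakly compact. There is a nonnegative Lipschitz defining function $\Phi$ such that*

$$L^b_\Phi(\bar x)\subset W^\perp\qquad\text{for all }\bar x\in S.$$

*If $X$ is WCG, one can thus obtain $L^b_\Phi(\bar x)=\{0\}$ for all $\bar x\in S$. If $X$ is separable, $\Phi$ can moreover be chosen of class $\mathcal C^\infty$.*

*Proof.* The equivalence follows from (a), (b) and (3.2). Indeed, a set that is not coreflexive differs from $X$. By the Bishop–Phelps theorem it has a nonzero normal $x^*$ at some point, and we apply (b) to $W=\{w\}$ with $\langle x^*,w\rangle\ne0$.

A translation only changes $\kappa$, so we assume that $0\in S$.

(a) For sequences $u=(u_n)$ and $v=(v_n)$ in a vector space, write $v\prec u$ if, for each $m$, one has $v_n\in\operatorname{co}\{u_k:k\ge m\}$ for all large $n$. This relation is reflexive, transitive and preserved by linear maps. If $u^{i+1}\prec u^i$ for all $i$, there is $v$ with $v\prec u^i$ for all $i$. It suffices to take for $v_n$ a term of $u^n$ lying in $\operatorname{co}\{u^i_k:k\ge n\}$ for every $i\le n$.

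For $M>0$, call a sequence $y$ in $X$ *$M$-admissible* if

$$d(w-y_n,MS)\to0\quad\text{for some }w\in M\mathbb B_X.$$

Such a sequence is $M'$-admissible for all $M'\ge M$. By convexity of the distance, every $y'\prec y$ is $M$-admissible too. Coreflexivity implies that

$$\text{for each bounded }y,\text{ some sequence }y_n'\in K_n\text{ is }M\text{-admissible for some }M.\tag{4.2}$$

To see this, take $x\in\bigcap_n\operatorname{cl}(S+tK_n)$ and put $w=x/t$ and $M=\max\{1/t,\|w\|\}$.

The essential point is that $M$ can be chosen uniformly. Baire's theorem does not apply directly, since the convex combinations in (4.2) depend on $y$. We first stabilize them, and then argue as in the open mapping theorem.

**Lemma 4.4.** *If $S$ is coreflexive and $0\in S$, there is $M>0$ such that every sequence $y$ in $\mathbb B_X$ admits an $M$-admissible sequence $y'\prec y$.*

*Proof of Lemma 4.4.* Suppose not. For each integer $j\ge1$, choose a sequence $y^j$ in $\mathbb B_X$ such that no $y'\prec y^j$ is $j$-admissible. Let $(e_j)$ be the unit vector basis of $\ell^1$, and define operators $T_n:\ell^1\to X$ of norm at most one by $T_ne_j=y_n^j$. For a sequence $U=(U_n)$ in the unit ball of $\mathcal L(\ell^1,X)$, set

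$$G(U)=\{a\in\ell^1:\ (U_na)_n\text{ is }1\text{-admissible}\}.$$

This set is convex and contains $0$. If $V\prec U$, then $G(U)\subset G(V)$.

Let $(O_i)_{i\ge1}$ be a countable base of open sets of $\ell^1$. Starting from $U^0=T$, choose $U^i\prec U^{i-1}$ with $G(U^i)\cap O_i\ne\emptyset$ if this is possible, and put $U^i=U^{i-1}$ otherwise. Take $U$ with $U\prec U^i$ for all $i$. We claim that

$$G(V)\subset\operatorname{cl}G(U)\qquad\text{for all }V\prec U.\tag{4.3}$$

Indeed, suppose that $G(V)$ meets $O_i$. Since $V\prec U^{i-1}$, the first alternative occurred at step $i$. Thus $G(U^i)$ meets $O_i$, and so does the larger set $G(U)$.

Let $a\in\ell^1$. Apply (4.2) to $(U_na)$, and form the same convex combinations of the operators $U_n$. This gives $V\prec U$ and $M>0$ with $a/M\in G(V)$. By (4.3), the closed convex set $\operatorname{cl}G(U)$ is absorbing. By Baire's theorem, it contains $2\delta\mathbb B_{\ell^1}$ for some $\delta>0$.

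We next show that $\delta\mathbb B_{\ell^1}\subset G(U)$. Given $\|a\|\le\delta$, put $b_0=a$ and choose successively $a_k\in G(U)$ so that $b_k=2b_{k-1}-a_k$ has norm at most $\delta$. Then $\|a_k\|\le3\delta$ and $a=\sum_{k\ge1}2^{-k}a_k$. Take $w_k\in\mathbb B_X$ with $\lim_nd(w_k-U_na_k,S)=0$, and put $w=\sum_k2^{-k}w_k\in\mathbb B_X$. We have

$$d(w-U_na,S)\le\sum_{k\ge1}2^{-k}\,d(w_k-U_na_k,S).$$

The distances on the right are at most $1+3\delta$, so the sum tends to $0$ by dominated convergence. Hence $a\in G(U)$.

It follows that $(U_ne_j)_n$ is $\delta^{-1}$-admissible for every $j$. Since $(U_ne_j)_n\prec y^j$, this is a contradiction for $j\ge\delta^{-1}$. $\square$

We resume the proof of (a), with $M$ given by the lemma. Let $\Phi$ be a defining function, let $\Phi(\bar x)=0$ and $x^*\in N_S(\bar x)$. Fix $x\in X$ and $r>\rho(x)$. Lemma 2.4 gives a sequence $y$ in $\mathbb B_X$ with

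$$\limsup_n\Phi(x+ry_n)\le0 .$$

By convexity, this inequality passes to every $y'\prec y$. By Lemma 4.4, we may therefore assume that $y_n+Ms_n\to w$, with $s_n\in S$ and $\|w\|\le M$. Since $\Phi(s_n)\le0$,

$$\Phi\Big(\frac{x+ry_n+rMs_n}{1+rM}\Big)\le\frac{\Phi(x+ry_n)}{1+rM}.$$

Lower semicontinuity gives $(x+rw)/(1+rM)\in S$. Testing $x^*$ on this point, we find

$$\langle x^*,x-\bar x\rangle\le r\langle x^*,M\bar x-w\rangle\le rk,\qquad k:=M(1+\|\bar x\|)\|x^*\| .$$

Letting $r\downarrow\rho(x)$ shows that $x^*\in k\,\partial\rho(\bar x)$. Theorem 3.1 now gives (4.1) and the required net or sequence, with $\kappa=2M$.

By (3.2), $x^*=\xi|_X$ for some $\xi\in N_{\widehat S}(\bar x)\subset N_{\widetilde S}(\bar x)$. If the last cone is contained in $X^*$, then $\xi=x^*$, and (3.1) gives $x^*\in L_\Phi(\bar x)$.

(b) By Krein's theorem, we may assume that $W$ is convex and symmetric. Choose a sequence $(y_n)$ in $\mathbb B_X$ such that

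$$\bigcap_n\operatorname{cl}(S+tK_n)=\emptyset\qquad\text{for all }t>0,\tag{4.4}$$

and define

$$C_n=\operatorname{cl}\bigcup\{S+sW+tK_n:\ s\ge0,\ s^2\le t\le1\}.$$

The parameters $(s,t)$ range over a convex subset of $\mathbb R_+^2$, so $C_n$ is convex. The sets $C_n$ decrease and contain $S$.

We claim that $\bigcap_nC_n=S$. A point $x$ of the intersection can be written as

$$x=\lim_n\,(a_n+s_nw_n+t_nv_n),$$

with $a_n\in S$, $w_n\in W$, $v_n\in K_n$, $s_n\ge0$ and $s_n^2\le t_n\le1$. Along a subsequence, $t_n\to t$ and $s_nw_n$ converges weakly to some $w$. If $t>0$, then $a_n+tv_n$ converges weakly to $x-w$. This point then lies in every set $\operatorname{cl}(S+tK_m)$, contrary to (4.4). So $t=0$. Along the subsequence we get $s_n\to0$ and $a_n\to x$, whence $x\in S$.

Choose nonnegative convex $1$-Lipschitz functions $\varphi_k$, $k\ge1$, such that each $\varphi_k$ vanishes on some $C_{n(k)}$ and their common zero set is $S$. The claim shows that $\varphi_k=d(\cdot,C_k)$ is one such choice. Since $0\le\varphi_k\le d(\cdot,S)$, the series

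$$\Phi=\sum_{k\ge1}2^{-k}\varphi_k$$

converges, and its sum is a nonnegative $1$-Lipschitz defining function.

Fix $\bar x\in S$, $w\in W$ and $0<s\le1$. The points $u_n=\bar x+sw+s^2y_n\in C_n$ form a bounded sequence, and $\varphi_k(u_n)=0$ for $n\ge n(k)$. Hence $\Phi(u_n)\to0$. Every weak-star cluster point of $(u_n)$ therefore belongs to $\widehat S$, and so

$$\rho(\bar x+sw)\le s^2 .$$

If $x^*\in\partial\rho(\bar x)$, it follows that $\langle x^*,w\rangle\le s$ for all $s\in\,]0,1]$. As $W$ is symmetric, $x^*\in W^\perp$. By (3.2), $L^b_\Phi(\bar x)\subset W^\perp$. If $X$ is WCG, we can take $W$ with $W^\perp=\{0\}$.

Suppose finally that $X$ is separable. Each point of $X\setminus S$ lies in an open half-space disjoint from some $C_n$. Countably many of these half-spaces, say $[f_k>\alpha_k]$ with $\|f_k\|=1$, cover $X\setminus S$. Put $\theta(\tau)=0$ for $\tau\le0$ and $\theta(\tau)=\int_0^\tau e^{-1/u}\,du$ for $\tau>0$. The function $\theta$ is convex, $1$-Lipschitz and $\mathcal C^\infty$, and each of its derivatives of positive order is bounded. We may thus take $\varphi_k=\theta(\langle f_k,\cdot\rangle-\alpha_k)$ above. For each $m\ge1$, the series of $m$-th derivatives converges uniformly on $X$, so $\Phi$ is of class $\mathcal C^\infty$. $\square$

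In particular, no weaker assumption on the space alone can replace reflexivity in [4, Theorem 3.1], even if bounded weak-star limits are allowed.

**Corollary 4.5.** *Every nonreflexive Banach space $X$ carries a Lipschitz convex function $\Phi$ with unique minimizer $0$ such that $L^b_\Phi(0)\ne N_{\{0\}}(0)=X^*$. If $X$ is also separable, $\Phi$ can be chosen of class $\mathcal C^\infty$ and such that*

$$\frac{\nabla\Phi(x)}{\|\nabla\Phi(x)\|}\xrightarrow{\ w^*\ }0\qquad\text{as }x\to0,\ x\ne0 .$$

*Proof.* By Proposition 4.2(ii), the set $\{0\}$ is not coreflexive, so Theorem 4.3(b) applies. In the separable case, every weak-star cluster point of the normalized gradients lies in $L^b_\Phi(0)=\{0\}$. The convergence follows from the weak-star compactness of $\mathbb B_{X^*}$. $\square$

For norm limits, the exact condition on $S$ is the following.

**Theorem 4.6.** *For a nonempty closed convex subset $S$ of a Banach space, the following assertions are equivalent.*

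(i) *$N_S(\bar x)=L_\Phi(\bar x)$ for every defining function $\Phi$ and every $\bar x$ with $\Phi(\bar x)=0$.*

(ii) *For every bounded sequence $(y_n)$ with $\operatorname{gap}(K_1,S)>0$, the set $\bigcap_n\operatorname{cl}\operatorname{co}(S\cup K_n)$ contains a point outside $S$.*

*Proof.* Write $H_n=\operatorname{cl}\operatorname{co}(S\cup K_n)$. Assume (ii). Let $\Phi$ be a defining function and let $(y_n)$ be bounded with $\limsup_n\Phi(y_n)\le0$. On $H_n$ we have $\Phi\le\max\{0,\sup_{k\ge n}\Phi(y_k)\}$. Hence $\bigcap_nH_n=S$, and (ii) forces $\operatorname{gap}(K_1,S)=0$. Corollary 3.3 gives (i).

Assume (i), and let $(y_n)$ be bounded with $\bigcap_nH_n=S$. Then $\Phi=\sum_k2^{-k}d(\cdot,H_k)$ is a defining function and $\Phi(y_n)\to0$. By Corollary 3.3, $\operatorname{gap}(K_1,S)=0$. $\square$

**Remark 4.7.** The additional hypotheses in Theorem 4.3(a) and Proposition 4.2(iii) cannot be omitted.

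(1) *Coreflexivity alone does not give norm limits.* The unit ball $S$ of $\ell^1$ is defined by

$$\Phi(x)=\sum_{n\ge1}2^{-n}\max\Big\{0,\sum_{k\le n}|x_k|-1\Big\}.$$

Every subgradient $v^*$ satisfies $|v_k^*|\le2^{1-k}$, so $L_\Phi(\bar x)\subset c_0$. At $\bar x=(2^{-k})_{k\ge1}$ we obtain $L^s_\Phi(\bar x)=N_S(\bar x)=\mathbb R_+(1,1,\dots)$, whereas $L_\Phi(\bar x)=\{0\}$.

(2) *Outside WCG spaces, sequences may not suffice.* The negative cone $S$ of $\ell^\infty$ has interior points and is defined by $\Phi(x)=\sum_n2^{-n}\max\{0,x_n\}$. All subgradients lie in $\ell^1$, which is weakly sequentially complete. Thus $L^s_\Phi(0)\subset\ell^1$. However, $L^b_\Phi(0)=N_S(0)$ contains the Banach limits.

(3) *The bidual condition is not necessary in general.* Let $X$ be the space of bounded, countably supported functions on an uncountable set $\Gamma$, with the supremum norm, and let $S$ be its positive cone. A sequence in $\mathbb B_X$ is supported in a countable set $\Gamma_0$, and $\mathbf 1_{\Gamma_0}\in S+y_n$ for all $n$. So $S$ is coreflexive. Each element of $X+\mathbb R_+\widetilde S$ is nonnegative on all but countably many point evaluations. On the other hand, a weak-star cluster point of the net $(-\mathbf 1_{\Gamma_0})$, indexed by the countable subsets of $\Gamma$, equals $-1$ on all of them.

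## 5. Application to analytic convex functions

Corollary 4.5 shows that $\mathcal C^\infty$ smoothness does not prevent the loss of all nonzero normals. We now deduce from Theorem 3.1 that analyticity does. We say that $\Phi$ is *analytic at* $\bar x$ if there are $R>0$ and continuous $k$-homogeneous polynomials $P_k$ such that $\sum_k\|P_k\|R^k<\infty$ and

$$\Phi(\bar x+h)=\Phi(\bar x)+\sum_{k\ge1}P_k(h)\qquad\text{for }\|h\|\le R .$$

The space $X$ is *quasi-reflexive* if $\dim X^{**}/X<\infty$. This property plays a similar role for absolutely convex sets in [11, Theorem 3].

**Theorem 5.1.** *Let $X$ be a Banach space. Let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be lsc, convex and analytic at $\bar x\in\operatorname{dom}\Phi$, and put $S=[\Phi\le\Phi(\bar x)]$. Then:*

(i) *$N_S(\bar x)=\operatorname{cl}_{w^*}L_\Phi(\bar x)$;*

(ii) *if $X$ is quasi-reflexive, $N_S(\bar x)=L^b_\Phi(\bar x)$.*

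*Conversely, if $X$ is separable and not quasi-reflexive, the equality in* (ii) *fails at $0$ for some continuous convex quadratic form.*

*Proof.* Take $\bar x=0$ and $\Phi(0)=0$. Under the Slater condition, both assertions follow from Corollary 3.3 and (3.2). So assume that $\Phi\ge0$. We claim that

$$z\in\widehat S,\quad\tau\in\mathbb R,\quad\|\tau z\|<R\quad\Longrightarrow\quad\tau z\in\widehat S.\tag{5.1}$$

As $\widehat S$ is convex and contains $0$, we may rescale $z$ and $\tau$ so that $\|z\|<R$. Choose $r\in\,]\|z\|,R[$ with $|\tau|r<R$. By Lemma 2.4, there is a net $(u_i)$ in $r\mathbb B_X$ converging weak-star to $z$ with $\Phi(u_i)\to0$. The functions

$$g_i(\zeta)=\sum_{k\ge1}P_k(u_i)\zeta^k$$

are holomorphic and uniformly bounded on the disc $|\zeta|<R/r$. For $s\in[0,1]$, convexity gives $0\le g_i(s)=\Phi(su_i)\le s\Phi(u_i)\to0$. By Montel's theorem and the identity theorem, $g_i\to0$ on the whole disc. Thus $\Phi(\tau u_i)\to0$, and Lemma 2.4 gives (5.1).

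By (5.1), the convex cone $V=\mathbb R_+\widehat S$ is a linear subspace, and

$$V\cap\tfrac R2\mathbb B_{X^{**}}=\widehat S\cap\tfrac R2\mathbb B_{X^{**}} .$$

The Krein–Šmulian theorem shows that $V$ is weak-star closed. Put $Y=V\cap X=\mathbb R_+S$. Then $N_S(0)=Y^\perp\subset X^*$ and $N_{\widehat S}(0)=V^\perp\subset X^{***}$.

(i) By (3.1), $L_\Phi(0)$ is the annihilator of $V$ in $X^*$. Since $V$ is weak-star closed, the annihilator of $L_\Phi(0)$ in $X^{**}$ is $V$, and its annihilator in $X$ is $Y$. Hence $\operatorname{cl}_{w^*}L_\Phi(0)=Y^\perp$.

(ii) Here $V=Y\oplus V_0$, where $V_0$ is finite dimensional and $V_0\cap X=\{0\}$. Given $x^*\in Y^\perp$, the functional $x+v\mapsto\langle x^*,x\rangle$ is continuous on $X\oplus V_0$ and vanishes on $V$. Any continuous linear extension of it to $X^{**}$ belongs to $N_{\widehat S}(0)$. By (3.2), $x^*\in L^b_\Phi(0)$.

For the converse, we use a theorem of Davis and Lindenstrauss [8]. If $X$ is not quasi-reflexive, then $X^*$ has a closed subspace $F$ that separates the points of $X$ but is not norming. The latter means that $x\mapsto\sup\{\langle f,x\rangle:f\in F\cap\mathbb B_{X^*}\}$ is not an equivalent norm. Since $X$ is separable, some sequence $(f_n)$ in $F\cap\mathbb B_{X^*}$ separates points. Let

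$$\Phi(x)=\sum_{n\ge1}2^{-n}\langle f_n,x\rangle^2 .$$

Then $S=\{0\}$, $N_S(0)=X^*$, and all gradients of $\Phi$ lie in $F$. If $L^b_\Phi(0)=X^*$, then $X^*=\bigcup_{m\ge1}m\operatorname{cl}_{w^*}(F\cap\mathbb B_{X^*})$. By Baire's theorem, $\operatorname{cl}_{w^*}(F\cap\mathbb B_{X^*})$ contains a ball centered at $0$. This makes $F$ norming, a contradiction. $\square$

## References

[1] J. M. Borwein and S. Fitzpatrick, *Weak-star sequential compactness and bornological limit derivatives*, J. Convex Anal. **2** (1995), 59–67.

[2] J. M. Borwein and A. S. Lewis, *Convergence of decreasing sequences of convex sets in nonreflexive Banach spaces*, Set-Valued Anal. **1** (1993), 355–363.

[3] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.

[4] A. Cabot and L. Thibault, *Sequential formulae for the normal cone to sublevel sets*, Trans. Amer. Math. Soc. **366** (2014), 6591–6628.

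[5] S. Caro, R. Correa and A. Hantoute, *Normal cones to sublevel sets of convex and quasi-convex supremum functions*, preprint (2026), arXiv:2602.10342.

[6] J. M. F. Castillo, M. González and P. L. Papini, *On nested sequences of convex sets in Banach spaces*, Studia Math. **222** (2014), 19–28.

[7] R. Correa, A. Hantoute and M. A. López, *Relaxation in infinite convex programming under Slater-type regularity conditions*, preprint (2026), arXiv:2602.05457.

[8] W. J. Davis and J. Lindenstrauss, *On total nonnorming subspaces*, Proc. Amer. Math. Soc. **31** (1972), 109–111.

[9] N. Dunford and J. T. Schwartz, *Linear Operators. Part I: General Theory*, Interscience, New York, 1958.

[10] A. Hantoute and A. Svensson, *A general representation of δ-normal sets to sublevels of convex functions*, Set-Valued Var. Anal. **25** (2017); arXiv:1710.10187.

[11] M. I. Ostrovskii, *Weak-star closures and derived sets in dual Banach spaces*, Note Mat. **31** (2011); arXiv:1003.5176.

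[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[13] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
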